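# A Fixed-Point Proof of the Counter Indicator Conditions for ReLU RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact counting is a basic test of whether a neural network behaves systematically. El-Naggar, Ryzhikov, Daviaud, Madhyastha and Weyde showed that a single-cell ReLU RNN accepts the semi-Dyck-1 language exactly when its weights satisfy three Counter Indicator Conditions (CICs). We give a shorter, self-contained proof of their theorem. In a cell that accepts the language, larger counts must have larger activations. It follows that the affine map describing one matched pair of brackets has two fixed points and is therefore the identity. Its two coefficients give the two equalities among the CICs. The proof uses no closed formulas for the activations and no case distinction on the recurrent weight, and it also applies when acceptance is decided by a threshold.

## 1 Introduction

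Recurrent Neural Networks (RNNs) with Rectified Linear Units (ReLUs) can be configured to count, but trained networks tend to lose count on long inputs [Weiss et al., 2018]. This makes it useful to know all the weight configurations that count exactly. For a single cell, El-Naggar et al. [2023b, Theorem 8] give the complete answer: the recurrent weight must be 1, an opening bracket must add a positive amount, and a closing bracket must subtract the same amount.

These conditions are clearly sufficient, and the work lies in showing that they are necessary. The original proof computes the outputs on the strings $\langle^n\rangle^m$ as geometric sums and eliminates the wrong weights one range at a time. Here we consider instead what happens when the pair $\langle\rangle$ is read repeatedly. The count does not change, so the activation is trapped in an interval and converges to a fixed point. Doing this at two different depths forces the conditions.

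This paper provides:

- A proof of the full theorem in which necessity follows from one monotonicity lemma and one fixed-point argument.
- An extension, with the same proof, to cells whose output is compared with a threshold.

## 2 Related Work

Weiss et al. [2018] relate ReLU RNNs and LSTMs to counter machines. El-Naggar et al. [2023a] characterise the single-cell *linear* RNNs that accept the strings with equally many opening and closing brackets. In that setting each accepted string gives an equation on the weights, and six short strings suffice. For a ReLU cell a string gives only inequalities, and no finite set of strings suffices (see Section 4). The ReLU theorem and the definitions below are due to El-Naggar et al. [2023b]. We keep their argument for sufficiency, their tests on single brackets and their induction on the grammar. Counting in simple RNNs is also the subject of the thesis of El-Naggar [2024], whose full text we have not consulted. The original proof of the ReLU theorem is the only one we know of.

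The ingredients of our argument have appeared in other settings. Separating two states by a common suffix is the classical method of Myhill and Nerode [Nerode, 1958], and cutting a bracket string at its first return to zero is standard. Knorozova and Ronca [2024] limit the expressivity of cascades of tanh neurons by repeating a neutral letter, so that the state converges to a fixed point. The pair $\langle\rangle$ plays the role of that letter here. For finite-state tracking, Chung et al. [2026, Theorem 1] observe that if an affine update fixes the representatives of the symbolic states, then its linear part is the identity on their differences. Our last step is the one-dimensional case of this fact. What we add is that semi-Dyck-1 acceptance orders the activations, and that this order supplies the distinct fixed points. No result from these works is assumed below.

## 3 Characterising Counting Behaviour in ReLU RNNs

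We first introduce the counter and its language, and then turn to the network and prove the characterisation (Theorem 6). All strings are finite and over $\Sigma=\{\langle,\rangle\}$, and $\varepsilon$ is the empty string.

### 3.1 The semi-Dyck-1 Counter and its Language

**Definition 1** (semi-Dyck-1 counter). *The value $c(x)$ of the semi-Dyck-1 counter after reading $x$ is given by*

$$c(\varepsilon)=0,\qquad c(x\langle)=c(x)+1,\qquad c(x\rangle)=\max(0,\,c(x)-1).$$

*The counter accepts $x$ when $c(x)=0$.*

**Definition 2** (semi-Dyck-1 language). *The semi-Dyck-1 language consists of the strings derivable in the grammar $S\to\varepsilon \mid \langle S\rangle S \mid S\rangle S$.*

**Proposition 3.** *A string is in the semi-Dyck-1 language if and only if the counter accepts it.*

*Proof.* Suppose that $c(s)=c(s')=0$. Then $c(s\rangle s')=0$. Starting the counter one higher raises its final value by at most one, so $c(\langle s)\le 1$, and hence also $c(\langle s\rangle s')=0$. As $c(\varepsilon)=0$, every derivable string is accepted, by induction on its derivation.

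Conversely, let $x\neq\varepsilon$ be accepted. Write $x=ys'$, where $y$ is the shortest non-empty accepted prefix, so that $s'$ is accepted too. If $y$ is a single closing bracket, then $x=s\rangle s'$ with $s=\varepsilon$. Otherwise $y=\langle s\rangle$, and along $s$ the counter goes from 1 to 1 through positive values. Subtracting 1 from these values gives the computation on $s$ alone, so $s$ is accepted. In both cases $s$ and $s'$ are derivable by induction on length, and therefore so is $x$. □

### 3.2 Single ReLU Cells as Counters

**Definition 4** (Single-cell ReLU RNN). *A single-cell ReLU RNN $\mathcal R$ has a token encoding $u:\Sigma\to\mathbb R^n$, input weights $W\in\mathbb R^n$, a recurrent weight $U\in\mathbb R$ and a bias $W_b\in\mathbb R$. Put $a=W\cdot u(\langle)+W_b$ and $b=W\cdot u(\rangle)+W_b$. The activation $h(x)$ after reading $x$ is given by*

$$h(\varepsilon)=0,\qquad h(x\langle)=\max(0,\,Uh(x)+a),\qquad h(x\rangle)=\max(0,\,Uh(x)+b).$$

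*The network accepts $x$ when $h(x)=0$.*

**Definition 5** (Counter Indicator Conditions). *The network $\mathcal R$ is Counting when $a=-b$, $a>0$ and $U=1$.*

**Theorem 6** (El-Naggar et al. [2023b]). *Let $\mathcal R$ be any single-cell ReLU RNN. Each of the following statements implies the other two:*

1. *$\mathcal R$ is Counting.*
2. *The language of $\mathcal R$ is the semi-Dyck-1 language.*
3. *$\mathcal R$ and the semi-Dyck-1 counter accept the same strings.*

The proof needs one lemma, which says that larger counts have larger activations.

**Lemma 7.** *If $\mathcal R$ and the counter accept the same strings, then $a>0$, $U>0$, and*

$$c(x)<c(y)\quad\Longrightarrow\quad h(x)<h(y).$$

*Proof.* The string $\langle$ is rejected and the string $\rangle$ is accepted, so $a>0\ge b$. The string $\langle\langle\rangle$ is rejected, so $Uh(\langle\langle)+b>0\ge b$. Since activations are non-negative, this gives $U>0$.

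Both updates are therefore non-decreasing functions of the activation. If $c(x)<c(y)$, let $z$ consist of $c(x)$ closing brackets. Then $xz$ is accepted and $yz$ is rejected, so $h(xz)<h(yz)$. By monotonicity, this requires $h(x)<h(y)$. □

*Proof of Theorem 6.* Proposition 3 shows that (2) and (3) are equivalent. If (1) holds, then $h$ and $a\cdot c$ satisfy the same recurrence with the same initial value, so $h=a\cdot c$ and (3) follows.

Assume (3). By Lemma 7 we have $a>0$ and $U>0$, so the affine map

$$T(t)=U(Ut+a)+b$$

is increasing. Fix $k\ge1$, and for $j\geq 0$ let $t_j$ be the activation after reading $\langle^k$ followed by $j$ copies of $\langle\rangle$. All these strings have count $k$, so Lemma 7 gives

$$0\le h(\langle^{k-1})<t_j<h(\langle^{k+1}).$$

Since $Ut_j+a$ and $t_{j+1}$ are both positive, the ReLU alters neither step of the next pair, and $t_{j+1}=T(t_j)$. As $T$ is increasing, the bounded sequence $(t_j)$ is monotone. Its limit is a fixed point of $T$ in the interval $[h(\langle^{k-1}),\,h(\langle^{k+1})]$.

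The intervals for $k=1$ and $k=4$ are disjoint, because $h(\langle^2)<h(\langle^3)$ by Lemma 7. An affine map of the line with two fixed points is the identity, so $U^2=1$ and $Ua+b=0$. With $U>0$ and $a>0$, this is (1). □

## 4 Thresholds and Finite Test Sets

The proof of Theorem 6 is complete. We add two observations on its scope.

In the experiments of El-Naggar et al. [2023b], strings are classified by a sigmoid output neuron, which in effect compares the activation with a threshold. The same proof covers this form of acceptance.

**Proposition 8.** *Let $\theta\in\mathbb R$. The strings with $h(x)\le\theta$ form the semi-Dyck-1 language if and only if $\mathcal R$ is Counting and $0\le\theta<a$.*

*Proof.* Sufficiency follows from $h=a\cdot c$ and Proposition 3. For necessity, the empty string gives $\theta\ge0$. The three test strings in Lemma 7 now give $a>\theta\ge b$ and $Uh(\langle\langle)+b>\theta\ge b$, so again $a>0$ and $U>0$. From there on, the argument uses acceptance only through the fact that accepted strings have smaller activations than rejected ones, which still holds. □

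Unlike in the linear case, the limit in the proof cannot be replaced by finitely many test strings. For a positive integer $N$, take $U=a=1$ and $b=-1-1/N$. Induction on the length $|x|$ gives

$$c(x)-|x|/N\le h(x)\le c(x).$$

This cell is not Counting, yet it classifies every string of length less than $N$ correctly.

## 5 Discussion and Conclusions

We have proved all three equivalences of the characterisation from the definitions, for arbitrary real weights. The main simplification is in the necessity of the CICs. The original argument first establishes three closed formulas for the activations, using two inductions [El-Naggar et al., 2023b, Lemma 9]. It then excludes $U\le-1$, $U>1$ and $-1<U<1$ separately, and finally bounds $a+b$ from both sides. Three of these steps need their own limit argument. The step for $-1<U<1$ also needs $b\neq0$, which is true but is not established there.

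The proof given here replaces these steps by Lemma 7 and the convergence of a bounded monotone sequence. It also shows that the conditions $U=1$ and $a=-b$ have a common source. They come from the slope and the intercept of the single identity $T(t)=t$, which says that a closing bracket exactly undoes an opening one.
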